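\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,textcomp}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cp}{\text{\textcent}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Pom}{P_{\mathrm{om}}}

\title{The solid angle on which the $\ell_0$ pseudonorm\\
has bounded Capra-subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_0$ pseudonorm of a vector of $\RR^d$ is the size of its support.
Le~Franc, Chancelier and De~Lara have computed its Capra-subgradients for the
$\ell_p$ source norms. For fixed $p\in\,]1,\infty[$, the smallest one at a
typical point has dual norm of order $d^{p+1}$. We study how much another
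source norm can gain. For $T\ge d$, consider the fraction of the Euclidean
sphere on which $\ell_0$ has a Capra-subgradient of dual norm at most~$T$.
Its supremum over all source norms lies between $\exp(-4d^2/T)$ and
$2\exp(-d^2/(600T))$, so that the critical size is~$d^2$. Over
orthant-monotonic norms, the supremum is $\exp(-(2/\pi+o(1))d^2/T)$ when $d$
and $T/d$ tend to infinity, and we find its exact exponential rate when
$T/d\to\tau>1$. A Minkowski sum of $\ell_1$ and $\ell_\infty$ balls attains
both rates. Monotonicity cannot be dropped: for $d\ll T\ll d^2$, norms built
on parity checks achieve a constant strictly smaller than~$2/\pi$.
\end{abstract}

\section{Introduction}

The $\ell_0$ pseudonorm is the basic measure of sparsity in optimization, and
its Fenchel biconjugate vanishes identically. Chancelier and De~Lara
\cite{CD1,CD2,CD3} get around this with the Capra (constant along primal
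rays) coupling, which depends on a \emph{source norm}. For a large class of
source norms, they show that a large enough multiple of a suitable normal
vector is a Capra-subgradient of~$\ell_0$. Le~Franc, Chancelier and De~Lara
\cite{LCD} compute the Capra-subdifferential for every $\ell_p$ source norm,
and use it to build polyhedral-like lower bounds of~$\ell_0$ that are exact
at prescribed points. Later works use such bounds in a cutting plane
method~\cite{RCDL} and characterize Capra-convex sets~\cite{CDLR}.

The dual norms of the subgradients control the Lipschitz constant of these
lower bounds on the unit sphere. By the formulas of~\cite{LCD}, they are at
least of order $d^{p+1}$ at a typical point, and of order $d^2\log d$ even if
$p$ is tuned to the dimension. We know of no published estimate for general
source norms. The main result of this article is that the best order is
$d^2$. With dual vectors bounded by $T\ge d$, whatever their number and
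whatever the source norm, a polyhedral-like lower bound misses $\ell_0$ by
$cd^2/T$ outside a fraction $2e^{-cd^2/T}$ of the sphere, where $c>0$ is
universal. Among orthant-monotonic norms, a class that contains those treated
in~\cite{CD3,LCD}, we find the optimal exponent for the solid angle on which
the bound is exact. It is attained by adding dilates of the unit balls of
$\ell_1$ and $\ell_\infty$, the two norms for which \cite{LCD} shows that
Capra-convexity fails. We also construct norms that beat every
orthant-monotonic norm by a factor exponential in $d^2/T$ when
$d\ll T\ll d^2$.

In \S\ref{sec:back}, we set up the problem and examine the $\ell_p$ norms.
In \S\ref{sec:main}, we state and prove the main theorem. We discuss its
scope in \S\ref{sec:disc}. The classical results that we use are stated in
Appendix~\ref{app}, as (A1)--(A5).

\section{Background on Capra-subgradients of the $\ell_0$ pseudonorm}
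\label{sec:back}

We denote by $N$ the source norm, which is any norm on $\RR^d$, and by
$N_\star$ its dual norm. We write $\ell_0(x)$ for the number of nonzero
coordinates of $x$, and $Z(x)$ for the number of zero coordinates.

The letter $g$ denotes a standard Gaussian vector of $\RR^d$, and $\gamma$
its law. For a cone $A$, the number $\gamma(A)$ is its solid angle, that is,
the fraction of the Euclidean sphere that it occupies. In any dimension,
$\varphi_v$ is the centered Gaussian density with covariance $vI$, and
$\varphi=\varphi_1$. We denote by $\Phi$ the distribution function of $g_1$,
and we set $\mu=\EE|g_1|=\sqrt{2/\pi}$.

\subsection{Bounded Capra-subgradients}

Following \cite{CD2}, the Capra coupling is $\cp(x,y)=\ps xy/N(x)$ for
$x\neq0$, with $\cp(0,y)=0$. The Capra-conjugate and the
Capra-subdifferential of $\ell_0$ are
\[
\ell_0^{\cp}(y)=\sup_{z\in\RR^d}\bigl(\cp(z,y)-\ell_0(z)\bigr),\qquad
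\partial_{\cp}\ell_0(x)=\bigl\{y \bigm| \ell_0^{\cp}(y)=\cp(x,y)-\ell_0(x)\bigr\}.
\]
The polyhedral-like lower bounds of \cite[\S4.2]{LCD} are finite maxima of
functions $\cp(\cdot,y)-\ell_0^{\cp}(y)$. Those whose dual vectors are
bounded by $T$ all lie below the function
\[
\ell_{0,T}(x)=\max_{N_\star(y)\le T}\bigl(\cp(x,y)-\ell_0^{\cp}(y)\bigr)\le\ell_0(x),
\]
which is continuous outside the origin. Up to a null set, it coincides with
$\ell_0$ exactly on the cone
\[
A_T(N)=\bigl\{x \bigm| \ell_0(x)=d \text{ and } N_\star(y)\le T
\text{ for some } y\in\partial_{\cp}\ell_0(x)\bigr\}.
\]

\begin{lemma}\label{le:char}
If $T<d$, then $A_T(N)$ is empty. If $T\ge d$ and $\ell_0(x)=d$, then
$x\in A_T(N)$ if and only if there is $u\in\RR^d$ such that
\begin{equation}\label{eq:char}
\ps xu=N(x)\quad\text{and}\quad
\ps zu\le\Bigl(1-\frac{Z(z)}T\Bigr)N(z),\ \ \forall z\in\RR^d .
\end{equation}
\end{lemma}

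\begin{proof}
Let $\ell_0(x)=d$ and $t=\cp(x,y)$. By definition,
$y\in\partial_{\cp}\ell_0(x)$ if and only if $t\ge d$ and
$\ps zy\le(t-Z(z))N(z)$ for all $z$. In that case $N_\star(y)=t$. We take
$u=y/t$ in one direction, and $y=Tu$ in the other.
\end{proof}

The norm $N$ is \emph{orthant-monotonic} (see \cite{CD3}) if $N(x)\le N(x')$
whenever $|x_i|\le|x_i'|$ and $x_ix_i'\ge0$ for all $i$. We study the
quantities
\[
P(d,T)=\sup_{N}\gamma\bigl(A_T(N)\bigr),\qquad
\Pom(d,T)=\sup_{N\text{ orthant-monotonic}}\gamma\bigl(A_T(N)\bigr).
\]

\subsection{The case of the $\ell_p$ source norms}

Let $d\ge2$. For $p\in\{1,\infty\}$, the main theorem of \cite{LCD} shows
that $\partial_{\cp}\ell_0$ is empty almost everywhere. Let
$p\in\,]1,\infty[$, $1/p+1/q=1$ and $\ell_0(x)=d$. The same theorem states
that $y\in\partial_{\cp}\ell_0(x)$ if and only if $y$ is normal to the
$\ell_p$ ball at $x/\|x\|_p$ and $t_{k+1}-t_k\ge1$ for $0\le k<d$, where
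$t_k$ is the $\ell_q$ norm of the $k$ largest coordinates of $y$ in absolute
value. As $(t_k)$ is concave, only the last inequality matters. With
$m=\min_i|x_i|/\|x\|_p$, the smallest dual norm of a Capra-subgradient at $x$
is therefore
\[
T_p(x)=\frac1{1-(1-m^p)^{1/q}}\in\Bigl[\Bigl(1-\frac1d\Bigr)\frac q{m^p},\ \frac q{m^p}\Bigr].
\]
Since $\min_i|g_i|$ is of order $1/d$ in probability, $T_p(g)$ is of order
$d^{p+1}$ for fixed $p$. Now set $\rho=\|x\|_1/(d\min_i|x_i|)$. From
$m^{-p}\ge d\rho^p$ and $\rho^{p-1}\ge e(p-1)\log\rho$, we get
$T_p(x)\ge e(d-1)\rho\log\rho$. Hence $\inf_pT_p(g)$ is at least of order
$d^2\log d$.

\section{Bounded Capra-subgradients for general source norms}
\label{sec:main}

For $T>d$, let $N_T$ be the orthant-monotonic norm whose unit ball is
\[
(T-d)\,\mathbb B_{\|\cdot\|_1}+\mathbb B_{\|\cdot\|_\infty}.
\]
For $\beta,\delta>0$ and $\tau>1$, we set
\[
\Lambda(\beta,\delta)=\log\int_\delta^\infty 2\varphi(s)e^{-\beta s/\delta}\,ds,
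\qquad
I(\tau)=-\inf_{\beta>0}\,\sup_{\delta>0}\bigl(\beta\tau+\Lambda(\beta,\delta)\bigr).
\]

\begin{theorem}\label{th:main}
\leavevmode
\begin{enumerate}
\item[(i)] For every source norm on $\RR^d$, every $T>0$ and every $\Delta\ge0$,
\begin{equation}\label{eq:gap}
\gamma\bigl\{\ell_{0,T}\ge\ell_0-\Delta\bigr\}
\le2\exp\Bigl(\frac\Delta3-\frac{d^2}{300(T+d)}\Bigr).
\end{equation}
Moreover, for every $T\ge d$,
\begin{equation}\label{eq:two}
\exp\Bigl(-\frac{4d^2}T\Bigr)\le P(d,T)\le2\exp\Bigl(-\frac{d^2}{600\,T}\Bigr).
\end{equation}

\item[(ii)] Let $d\to\infty$, with $T$ depending on $d$. Then
\begin{align}
-\log\Pom(d,T)&\sim\frac2\pi\,\frac{d^2}T &&\text{if } T/d\to\infty,\label{eq:sharp}\\
-\tfrac1d\log\Pom(d,T)&\to I(\tau) &&\text{if } T/d\to\tau\in\,]1,\infty[\,.\label{eq:rate}
\end{align}
Both statements also hold with $\gamma(A_T(N_T))$ in place of $\Pom(d,T)$.
In particular, $\Pom(d,td^2)\to e^{-2/(\pi t)}$ for every $t>0$.

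\item[(iii)] Neither \eqref{eq:sharp} nor \eqref{eq:rate} extends to all
norms. If $T/d\to\infty$ and $T/d^2\to0$, then, for $d$ large enough,
\begin{equation}\label{eq:beat}
-\log P(d,T)\le(1-10^{-5})\,\frac2\pi\,\frac{d^2}T .
\end{equation}
Also, $-\frac1d\log P(d,T)\le2$ for all $T\ge d$, whereas $I(\tau)>2$ for
$1<\tau\le1.09$.
\end{enumerate}
\end{theorem}

We prove the upper bound for arbitrary norms in \S\ref{ss:all}, and the upper
bounds for orthant-monotonic norms in \S\ref{ss:om}. The examples are in
\S\ref{ss:ex} and \S\ref{ss:parity}. We assemble the proof in
\S\ref{ss:proof}.

\subsection{Upper bound for arbitrary source norms}\label{ss:all}

We begin with an estimate on convex functions that dominate $Z$. For
$\varepsilon\in\,]0,1[$, $s\in\RR$ and $m\in\RR^d$, we set
\[
\kappa(s)=1-(1-e^{-1})\,\Phi\bigl(-|s|/\sqrt\varepsilon\bigr),\qquad
K(m)=\prod_{i=1}^d\kappa(m_i).
\]

\begin{lemma}\label{le:prekopa}
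If $D:\RR^d\to\RR$ is convex and $D\ge Z$, then
$\int e^{-D(z)}\varphi_\varepsilon(z-m)\,dz\le K(m)$ for all $m\in\RR^d$.
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Write $z=(z',s)$ and
$m=(m',m_d)$. By (A1), the function
\[
h(s)=\frac1{K(m')}\int e^{-D(z',s)}\varphi_\varepsilon(z'-m')\,dz'
\]
is log-concave. The induction hypothesis, applied to $D(\cdot,s)$ and to
$D(\cdot,0)-1$, gives $h\le1$ and $h(0)\le e^{-1}$. The interval
$\{h>e^{-1}\}$ does not contain $0$, so it misses one of the two half-lines
starting at $0$. Each of them has mass at least
$\Phi(-|m_d|/\sqrt\varepsilon)$ under $\varphi_\varepsilon(\cdot-m_d)$. Hence
$\int h(s)\varphi_\varepsilon(s-m_d)\,ds\le\kappa(m_d)$.
\end{proof}

\begin{proposition}\label{pr:all}
Inequality \eqref{eq:gap} holds for every source norm, every $T>0$ and every
$\Delta\ge0$.
\end{proposition}

\begin{proof}
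Set $R=T+d$, $A=\{x\ne0\mid\ell_{0,T}(x)\ge d-\Delta\}$ and
$\alpha=\gamma(A)$. We may assume that $\alpha>0$ and $\Delta\le d$.
Multiplying $N$ by a positive constant does not change $\ell_{0,T}$, so we
may also assume that $1$ is a median of $N$ on $A$. With
$B=A\cap\{N\ge1\}$, we then have $\gamma(B)\ge\alpha/2$ and
$\gamma\{N\le1\}\ge\alpha/2$.

First, we introduce the compact, convex and symmetric set
\[
Y=\bigl\{y\bigm|\ps zy\le(R-Z(z))N(z),\ \forall z\in\RR^d\bigr\}
\]
and its support function $H$, which satisfies $H\le RN$. We claim that
$H\ge(R-\Delta)N$ on $A$. Let $x\in A$, let $y$ attain the maximum in
$\ell_{0,T}(x)$, and let $c=\ell_0^{\cp}(y)\in[0,T]$. Then
$\ps zy\le(c+\ell_0(z))N(z)$ for all $z$. If $u$ is an ordinary subgradient
of $N$ at $x$, the vector $y+(T-c)u$ belongs to $Y$, and its scalar product
with $x$ is at least $(R-\Delta)N(x)$. This proves the claim.

For $y\in Y$, consider the convex function
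\[
D_y(z)=\bigl((R-\Delta)\max\{N(z),1\}-\ps zy\bigr)_+ .
\]
The definition of $Y$ gives $D_y\ge Z-\Delta$ on $\RR^d$. The claim and the
inequality $H\ge\ps\cdot y$ give $H\ge\ps\cdot y+D_y$ on $B$.

Second, we localize around a point $v\in\RR^d$. Let
$J(v)=\int_Be^{-H(z)}\varphi_\varepsilon(z-v)\,dz>0$. Completing the square,
we have
\[
e^{-\ps zy}\varphi_\varepsilon(z-v)=C(v,y)\,\varphi_\varepsilon(z-v+\varepsilon y),
\qquad C(v,y)=e^{-\ps vy+\varepsilon\|y\|_2^2/2}.
\]
Lemma~\ref{le:prekopa}, applied to $D_y+\Delta$, therefore yields
$J(v)\le e^\Delta C(v,y)K(v-\varepsilon y)$ for every $y\in Y$. For almost
every $x$, the vector $y(x)=\nabla H(x)$ exists, belongs to $Y$ and satisfies
$H(x)=\ps x{y(x)}$. Taking $y=y(x)$, we get
\[
\frac{\varphi_\varepsilon(x-v+\varepsilon y(x))}{K(v-\varepsilon y(x))}
\le e^\Delta\,\frac{e^{-H(x)}\varphi_\varepsilon(x-v)}{J(v)} .
\]
Integration over $B$ gives
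\begin{equation}\label{eq:local}
\int_B\frac{\varphi_\varepsilon(x-v+\varepsilon y(x))}{K(v-\varepsilon y(x))}\,dx
\le e^\Delta,\qquad\forall v\in\RR^d .
\end{equation}

Third, we integrate \eqref{eq:local} against
$Q(v)=\max_{y\in Y}\varphi_{1-\varepsilon}(v-\varepsilon y)$. Write
$g=M+M'$, where $M$ and $M'$ are independent with densities
$\varphi_{1-\varepsilon}$ and $\varphi_\varepsilon$. For each $x$, we
substitute $m=v-\varepsilon y(x)$ and use
$Q(v)\ge\varphi_{1-\varepsilon}(m)$. This gives
\[
\EE\Bigl[\frac{\mathbf 1_B(g)}{K(M)}\Bigr]\le e^\Delta\int Q .
\]
Let $\theta=\varepsilon/\sqrt{1-\varepsilon}$. The even convex function
$f=\frac12\operatorname{dist}(\cdot,\theta Y)^2$, for the Euclidean distance,
has Fenchel conjugate $\frac12\|\cdot\|_2^2+\theta H$. By rescaling and by
the functional Santal\'o inequality (A2),
\[
\int Q=(2\pi)^{-d/2}\int e^{-f}\le\frac1{\EE\,e^{-\theta H(g)}}
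\le\frac{e^{\theta R}}{\gamma\{N\le1\}}\le\frac2\alpha\,e^{\theta R}.
\]

Fourth, we estimate $\EE K(M)$. By rotation invariance in the plane,
\[
\EE\,\Phi\bigl(-|M_1|/\sqrt\varepsilon\bigr)=\PP(M_1'>|M_1|)
=\frac{\arcsin\sqrt\varepsilon}\pi\ge\frac{\sqrt\varepsilon}\pi .
\]
As $(1-e^{-1})/\pi>0.201$, we get
$\EE K(M)\le e^{-0.201\sqrt\varepsilon\,d}$. The Cauchy--Schwarz inequality
gives $\gamma(B)^2\le\EE[\mathbf 1_B(g)/K(M)]\;\EE K(M)$, whence
\[
(\alpha/2)^3\le\exp\bigl(\Delta+\theta R-0.201\sqrt\varepsilon\,d\bigr).
\]
We choose $\sqrt\varepsilon=d/(10R)\le1/10$. Then
$\theta\le1.01\,\varepsilon$, and the exponent is at most
$\Delta-d^2/(100R)$.
\end{proof}

\subsection{Upper bounds for orthant-monotonic source norms}\label{ss:om}

Let $N$ be orthant-monotonic, let $T>d$, and let $x\in A_T(N)$ be a point
where $N$ is differentiable. The vector $u$ in \eqref{eq:char} is then
$\nabla N(x)$. Take for $z$ the vector $x$ with its $i$th coordinate set to
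zero. As $N(z)\le N(x)$, we obtain
\begin{equation}\label{eq:nec}
x_i\,\partial_iN(x)\ge N(x)/T,\qquad i=1,\dots,d.
\end{equation}
We exploit \eqref{eq:nec} through two changes of variables. They are in the
spirit of the Alexandrov--Bakelman--Pucci method (see \cite{Cab}), and the
injectivity argument for the second is of the type used by Gale and
Nikaido~\cite{GN}. The first is suited to large $T/d$.

\begin{proposition}\label{pr:om}
For every orthant-monotonic norm $N$ and every $T>d$,
\[
\gamma\bigl(A_T(N)\bigr)\le\frac T{T-d}\,
\exp\Bigl(-\frac2\pi\,\frac{d^2}{(\sqrt{T+2d}+\sqrt{2d})^2}\Bigr).
\]
\end{proposition}

\begin{proof}
First, let $N$ be any norm that is smooth outside the origin. Set
$y=y(x)=T\nabla N(x)/N(x)$, so that $\ps xy=T$. On the open set
$U=\{x\ne0\mid x_iy_i>1,\ \forall i\}$, we define the mapping
$\Psi(x)=(x_i-1/y_i)_i$. It preserves the signs of the coordinates.

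The mapping $\Psi$ is injective. Indeed, suppose that $\Psi(x)=\Psi(x')=r$,
and let $y'=y(x')$. The ratios $y_i/y_i'$ are positive, and
$\ps ry=\ps r{y'}=T-d$. Since $\ps{x'}y\le TN(x')/N(x)$ and
$\ps x{y'}\le TN(x)/N(x')$, we have
\[
T^2\ge\ps{x'}y\ps x{y'}
=\Bigl(T-d+\sum_i\frac{y_i}{y_i'}\Bigr)\Bigl(T-d+\sum_i\frac{y_i'}{y_i}\Bigr).
\]
The product of the two sums is at least $d^2$, and their total exceeds $2d$
unless $y=y'$. Thus $y=y'$, and then $x=x'$.

With $W=\operatorname{diag}(1/y_i)$, the Jacobian matrix of $\Psi$ is
$I+W^2(T\nabla^2N/N-yy^\top/T)$. It is similar to
$I-\mathbf 1\mathbf 1^\top/T+(T/N)\,W\nabla^2N\,W$, whose last term is
positive semidefinite. Its determinant is thus at least $1-d/T$.

For $0<b\le s$ and $\delta>0$, we have
\[
sb-b^2/2+\delta^2s/b\ge2\delta s-2\delta^2 .
\]
For $b\le2\delta$, this follows from $b+\delta^2/b\ge2\delta$. For
$b>2\delta$, it holds because $b\mapsto sb-b^2/2$ increases on $[0,s]$. We
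sum these inequalities with $s=|x_i|$, $b=1/|y_i|$ and
$\delta=\|x\|_1/(T+2d)$, and get
$\frac12(\|x\|_2^2-\|\Psi(x)\|_2^2)\ge\|x\|_1^2/(T+2d)$. As
$\gamma(\Psi(U))\le1$, the change of variables formula yields
\begin{equation}\label{eq:abp}
\EE\Bigl[\mathbf 1_U(g)\exp\Bigl(\frac{\|g\|_1^2}{T+2d}\Bigr)\Bigr]\le\frac T{T-d}.
\end{equation}

Second, let $N$ be orthant-monotonic, and approximate it by smooth norms as
in (A3). Let $T'>T$. By \eqref{eq:nec}, almost every point of $A=A_T(N)$
eventually belongs to the sets $U$ associated with these norms and with $T'$.
By Fatou's lemma, and letting $T'\downarrow T$, we get \eqref{eq:abp} with
$A$ in place of $U$.

Third, assume that $\gamma(A)=e^{-s}>0$. Let $L=\log(T/(T-d))$ and
$\bar m=\EE[\,\|g\|_1\mid g\in A]$. Jensen's inequality and \eqref{eq:abp}
give $\bar m^2\le(s+L)(T+2d)$. For $t>0$, we have
$\EE e^{-t|g_1|}\le1-t\mu+t^2/2$, so Jensen's inequality also gives
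$t(\mu d-\bar m)\le s+dt^2/2$. Optimizing over $t$, we get
$\mu d\le\bar m+\sqrt{2sd}$. Hence
$\mu d\le\sqrt{s+L}\,(\sqrt{T+2d}+\sqrt{2d})$, as required.
\end{proof}

When $T$ is proportional to $d$, we use instead a reduction to dimension one.

\begin{lemma}\label{le:tensor}
Let $\omega:\RR^2\to\RR_+$ be bounded and lower semicontinuous. Suppose that
$\int\omega(s,h(s))\,ds\le L$ for every nondecreasing $h:\RR\to\RR$. Then,
for every convex $F:\RR^d\to\RR$,
\[
\int_{\RR^d}\prod_{i=1}^d\omega\bigl(x_i,\partial_iF(x)\bigr)\,dx\le L^d .
\]
\end{lemma}

\begin{proof}
Let $f(s,t)$ be the supremum of $\int_{-\infty}^s\omega(r,h(r))\,dr$ over the
nondecreasing functions $h\le t$. The function $f$ takes values in $[0,L]$,
is nondecreasing in each variable, and is Lipschitz in $s$. Replacing $h$ by
$t$ to the right of $s$ shows that
$f(s',t)-f(s,t)\ge\int_s^{s'}\omega(r,t)\,dr$ for $s'>s$.

Let $(\varrho_k)$ be nonnegative mollifiers with supports shrinking to the
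origin, and set $f_k(s,t)=(f*\varrho_k)(s,t)+\Phi(s)/k$. Then
$\partial_sf_k>\omega*\varrho_k\ge0$ and $\partial_tf_k\ge0$. Let $F_k$ be
smooth convex functions converging to $F$, and define
\[
\Psi_k(x)=\bigl(f_k(x_i,\partial_iF_k(x))\bigr)_i\in[0,L+1/k]^d .
\]
If $\Psi_k(x)=\Psi_k(x')$, then
$(x_i-x_i')(\partial_iF_k(x)-\partial_iF_k(x'))<0$ whenever $x_i\ne x_i'$.
As $\nabla F_k$ is monotone, this forces $x=x'$. The Jacobian matrix of
$\Psi_k$ is $W_1+W_2\nabla^2F_k$, where $W_1$ and $W_2$ are diagonal with
entries $\partial_sf_k>0$ and $\partial_tf_k\ge0$. The eigenvalues of
$W_1^{-1}W_2\nabla^2F_k$ are nonnegative, so the Jacobian determinant is at
least $\det W_1$. Therefore
\[
\int\prod_i(\omega*\varrho_k)\bigl(x_i,\partial_iF_k(x)\bigr)\,dx\le(L+1/k)^d .
\]
We conclude by (A3), the lower semicontinuity of $\omega$ and Fatou's lemma.
\end{proof}

\begin{proposition}\label{pr:lin}
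If $d\to\infty$ and $T/d\to\tau\in\,]1,\infty[$, then
$\limsup\frac1d\log\Pom(d,T)\le-I(\tau)$.
\end{proposition}

\begin{proof}
Fix $\beta>0$, and set $\bar\Lambda=\sup_\delta\Lambda(\beta,\delta)$ and
$\omega(s,t)=\varphi(s)e^{-\beta st}\mathbf 1_{st>1}$. Let $h$ be
nondecreasing. If the set $\{s>0\mid sh(s)>1\}$ is nonempty, its infimum
$\delta$ is positive and $h\ge1/\delta$ on $]\delta,\infty[$. Thus
$\int_0^\infty\omega(s,h(s))\,ds\le e^{\bar\Lambda}/2$. The same bound holds
on the negative half-line, so Lemma~\ref{le:tensor} applies with
$L=e^{\bar\Lambda}$.

Let $N$ be orthant-monotonic and $r>0$. Taking $F=TN/r$ and using
\eqref{eq:nec}, we get
\[
\gamma\bigl(A_T(N)\cap\{r<N\le(1+1/d)r\}\bigr)
\le\exp\bigl(\beta T(1+1/d)+d\bar\Lambda\bigr).
\]
Normalize $N$ so that its maximum on the Euclidean sphere is $1$. Then
$|\ps x{v}|\le N(x)\le\|x\|_2$ for some Euclidean unit vector $v$. Hence
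$e^{-d^2}<N(g)\le e^{d^2}$ outside an event of probability at most
$2e^{-d^2}$. This range is covered by $O(d^3)$ of the above shells. It
follows that $\limsup\frac1d\log\Pom(d,T)\le\beta\tau+\bar\Lambda$, and we
minimize over $\beta$.
\end{proof}

\subsection{Two polyhedral source norms}\label{ss:ex}

We now show that $N_T$ matches the bounds of \S\ref{ss:om}.

\begin{proposition}\label{pr:NT}
Let $a=T-d>0$. The cone $A_T(N_T)$ contains
$C_T=\{x\ne0\mid\min_i|x_i|\ge\|x\|_1/T\}$, and
\begin{equation}\label{eq:CT}
\gamma(C_T)\ge\exp\Bigl(-\Bigl(\frac1a+\frac d{2a^2}\Bigr)
\Bigl(d+\frac2\pi d(d-1)\Bigr)\Bigr).
\end{equation}
If $d\to\infty$ and $T/d\to\tau\in\,]1,\infty[$, then
$\liminf\frac1d\log\gamma(C_T)\ge-I(\tau)$.
\end{proposition}

\begin{proof}
First, the dual norm of $N_T$ is $a\|\cdot\|_\infty+\|\cdot\|_1$. Pairing $z$
with $\sign z$, where $\sign0=0$, we get
\begin{equation}\label{eq:l1}
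\|z\|_1\le(a+\ell_0(z))N_T(z)=(T-Z(z))N_T(z),\qquad\forall z\in\RR^d.
\end{equation}
For $x\in C_T$ and $\delta=\|x\|_1/T$, we have
$\|x-\delta\sign x\|_1=a\delta$. Hence $N_T(x)\le\delta$, with equality by
\eqref{eq:l1}. Thus $u=\sign x/T$ satisfies \eqref{eq:char}.

Second, the linear mapping $r\mapsto r+a^{-1}(\sum_ir_i)\mathbf 1$ has
determinant $T/a$ and sends $\RR_+^d\setminus\{0\}$ onto $C_T\cap\RR_+^d$. It
follows that
\[
\gamma(C_T)=\frac Ta\;\EE\exp\Bigl(-\Bigl(\frac1a+\frac d{2a^2}\Bigr)\|g\|_1^2\Bigr),
\]
and \eqref{eq:CT} is a consequence of Jensen's inequality.

Third, $C_T$ contains $\{\min_i|x_i|\ge\delta,\ \|x\|_1\le\delta T\}$ for
every $\delta>0$. We apply (A4) to the law of $|g_1|/\delta$ given
$|g_1|\ge\delta$. For $1<\tau'<\tau$, this gives
\[
\liminf\tfrac1d\log\gamma(C_T)\ge\inf_{\beta>0}\bigl(\beta\tau'+\Lambda(\beta,\delta)\bigr).
\]
The right-hand side is finite and concave in $\tau'>1$, hence continuous, so
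we may take $\tau'=\tau$.

It remains to exchange $\sup_\delta$ and $\inf_\beta$. The function $\Lambda$
is convex in $\beta$. It is concave in $v=\log\delta$ by (A1), because
$e^{\Lambda}=\int_0^\infty2\varphi(e^{v+t})\,e^{v+t}\exp(-\beta e^t)\,dt$.
Moreover,
\begin{equation}\label{eq:Lam}
\Lambda(\beta,\delta)\le\log\bigl(2\delta\varphi(\delta)/\beta\bigr)-\beta,
\end{equation}
which tends to $-\infty$ as $|v|\to\infty$. Let $c<-I(\tau)$. By (A5), the
nested compact sets
$\{v\mid\beta\tau+\Lambda(\beta,e^v)\ge c,\ \forall\beta\in[1/k,k]\}$,
$k\ge1$, are nonempty. They have a common point, so
$\sup_\delta\inf_\beta(\beta\tau+\Lambda(\beta,\delta))\ge c$.
\end{proof}

The next norm covers the values of $T$ close to $d$.

\begin{proposition}\label{pr:osc}
The norm $N(z)=\max\{\frac1d|\sum_iz_i|,\ \max_iz_i-\min_iz_i\}$ satisfies
$\gamma(A_d(N))\ge e^{-2d}$.
\end{proposition}

\begin{proof}
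We have $\sum_iz_i\le\ell_0(z)N(z)$ for all $z$. This is clear if
$\ell_0(z)=d$. Otherwise $\min_iz_i\le0$, so that
$\sum_iz_i\le\ell_0(z)\max_iz_i\le\ell_0(z)N(z)$. For $x\in[\frac12,1]^d$, we
have $N(x)=\frac1d\sum_ix_i$, so $u=\mathbf 1/d$ satisfies \eqref{eq:char}
with $T=d$. Finally, $\Phi(1)-\Phi(\frac12)>0.14>e^{-2}$.
\end{proof}

\subsection{Source norms built on parity checks}\label{ss:parity}

After rescaling, the cone $C_T$ requires every coordinate to reach the
threshold $1$. We now impose a parity check on the signs in each block of
coordinates, as is done to improve the cubic sphere packing~\cite{LS}. This
costs a factor $2$ per block. In exchange, one coordinate may fall slightly
below the threshold, and a small asymmetry raises the resulting gain
above~$2$.

We say that a set $E$ of vectors with no zero coordinate is
\emph{admissible} if $E=-E$, if $tE\subset E$ for $t\ge1$, and if for every
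$z$ there is $y$ such that
\begin{equation}\label{eq:adm}
\ps zy=\|z\|_1\quad\text{and}\quad
\sum_i\bigl(|x_i|-y_ix_i\bigr)\ge Z(z),\ \ \forall x\in E .
\end{equation}
The set $\{x\in\RR\mid|x|\ge1\}$ is admissible, and so is any Cartesian
product of admissible sets.

\begin{lemma}\label{le:adm}
Let $E\subset\RR^d$ be admissible and $T\ge d$. If
$E_T=\{x\in E\mid\|x\|_1=T\}$ spans $\RR^d$, there is a norm $N$ such that
$A_T(N)$ contains $\{x\in E\mid\|x\|_1\le T\}$.
\end{lemma}

\begin{proof}
Let the unit ball of $N$ be the closed convex hull of $E_T$. The vector $y$
in \eqref{eq:adm} satisfies $N_\star(y)\le T-Z(z)$, so
$\|z\|_1\le(T-Z(z))N(z)$ for all $z$. For $x\in E_T$, it follows that
$N(x)=1$ and that $u=\sign x/T$ satisfies \eqref{eq:char}. Every $x\in E$
with $\|x\|_1\le T$ has a positive multiple in $E_T$.
\end{proof}

We now describe one block. Let $n$ be even, and split $\{1,\dots,n\}$ into
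two nonempty classes $I_1$ and $I_2$. A \emph{mixed pair} consists of one
index from each class. Let $\zeta=1/200$, and set $\zeta_i=0$ on $I_1$ and
$\zeta_i=\zeta$ on $I_2$. For $x=(x_0,\dots,x_n)$ with signs
$\sigma_i\in\{-1,1\}$, we set
\[
w_i=|x_i|\,(1-\zeta_i\sigma_0\sigma_i),\qquad i=1,\dots,n .
\]
The set $E^\circ\subset\RR^{n+1}$ is defined by four conditions:
\begin{enumerate}
\item[(a)] $\sigma_1\cdots\sigma_n=1$;
\item[(b)] $|x_0|\ge1+\#\{i\ge1\mid|x_i|<2\}$;
\item[(c)] $w_i\ge0.999$ for all $i\ge1$;
\item[(d)] $\sum_{i\in S}w_i\ge|S|$ for every $S\subset\{1,\dots,n\}$ that is
neither a singleton nor a mixed pair.
\end{enumerate}

\begin{lemma}\label{le:block}
The set $E^\circ$ is admissible.
\end{lemma}

\begin{proof}
The conditions are preserved by dilations of ratio $t\ge1$, and by
$x\mapsto-x$ since $n$ is even. Let $z\in\RR^{n+1}$, and set
$s_i=\sign z_i$, $S=\{i\ge1\mid z_i=0\}$ and
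$\rho=\prod_{i\ge1,\,i\notin S}s_i$. We take $y_i=s_i$ for $i\notin S$,
including $i=0$. On $S$, we take
\[
\begin{cases}
y_i=-\rho/2&\text{if } S=\{i\},\\
y_i=\rho s_0/2,\quad y_j=(\zeta-\frac12)s_0&\text{if } S=\{i,j\},\ i\in I_1,\ j\in I_2,\\
y_i=\zeta_is_0\ \text{ for } i\in S&\text{otherwise.}
\end{cases}
\]
Then $\ps zy=\|z\|_1$ and $|y_i|\le\frac12$ on $S$. Let $x\in E^\circ$. All
the terms of the sum in \eqref{eq:adm} are nonnegative, and (c) gives
$|x_i|\ge2/3$ for $i\ge1$.

Suppose that $\sigma_0\ne s_0$. The term of index $0$ is at least $|x_0|$,
and each $i\in S$ with $|x_i|\ge2$ contributes at least $1$. By (b), the sum
is at least $1+|S|\ge Z(z)$.

Suppose now that $\sigma_0=s_0$, so that $Z(z)=|S|$. If $S$ is neither a
singleton nor a mixed pair, the terms indexed by $S$ are the $w_i$, and (d)
applies. Let then $S$ be a singleton or a mixed pair. If $\sigma_k\ne s_k$
for some $k\notin S$, the sum is at least $\frac23(2+|S|/2)\ge|S|$.
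Otherwise, (a) gives $\prod_{i\in S}\sigma_i=\rho$, and two cases remain.

If $S=\{i\}$, the term of index $i$ is $\frac32|x_i|\ge1$. If $S=\{i,j\}$
with $i\in I_1$ and $j\in I_2$, set $\chi=\sigma_0\sigma_j$. The two terms
add up to
\[
w_i\Bigl(1-\frac\chi2\Bigr)+w_j\Bigl(1+\frac\chi{2(1-\zeta\chi)}\Bigr)
\ge0.999\,\Bigl(2+\frac\zeta{2(1+\zeta)}\Bigr)>2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{le:poisson}
Let $\lambda=4000$ and $\delta\to0$. Choose the classes so that $n$ is even,
$\mu\delta|I_1|\to\lambda/2$ and $\mu\delta|I_2|\to(1-\zeta^2)\lambda/2$.
Then $\mu\delta(n+1)\to\lambda-0.05$. Moreover, for small $\delta$, the set
$\delta E^\circ$ has standard Gaussian measure at least $e^{-\lambda+0.12}$.
\end{lemma}

\begin{proof}
The first assertion holds because $\lambda\zeta^2/2=0.05$. Let $\delta x$ be
standard Gaussian in $\RR^{n+1}$. The variables $w_i$ are independent, and
$\PP(w_i\le t)\sim\mu\delta t/(1-\zeta_i^2)$ for fixed $t>0$. Hence the
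families $(w_i)_{i\in I_1}$ and $(w_i)_{i\in I_2}$ converge to two
independent Poisson processes on $\RR_+$, each of intensity $\lambda/2$.

Conditions (c) and (d) hold if all the $w_i$ are at least $1$. They also hold
if one of them equals $1-t$ with $0<t\le0.001$, the others in its class are
at least $1+t$, and those in the other class are at least $1+t/2$. The total
probability of these disjoint events tends to
\[
e^{-\lambda}\Bigl(1+\int_0^{0.001}\lambda e^{-3\lambda t/4}\,dt\Bigr)
=e^{-\lambda}\Bigl(1+\frac43(1-e^{-3})\Bigr)>2.26\,e^{-\lambda}.
\]
Changing one sign in $I_1$ reverses the parity and does not affect (b), (c)
or (d). So (a) multiplies the probability by exactly $1/2$. Condition (b)
holds with probability tending to $1$, because its right-hand side converges
in law whereas $|x_0|\to\infty$ in probability. Finally, $1.13>e^{0.12}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{ss:proof}

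\begin{proof}
(i) Proposition~\ref{pr:all} gives \eqref{eq:gap}. Taking $\Delta=0$ gives
the upper bound in \eqref{eq:two}. The lower bound follows from
Proposition~\ref{pr:osc} if $d\le T\le2d$. If $T\ge2d$, it follows from
\eqref{eq:CT}, whose right-hand side is then at least $\exp(-3d^2/T)$.

\medskip
(ii) We have $\gamma(C_T)\le\gamma(A_T(N_T))\le\Pom(d,T)$. If $T/d\to\infty$,
then $\log(T/(T-d))=o(d^2/T)$, so Proposition~\ref{pr:om} and \eqref{eq:CT}
give \eqref{eq:sharp}. Propositions~\ref{pr:lin} and~\ref{pr:NT} give
\eqref{eq:rate}.

\medskip
(iii) Let $\delta=(1+10^{-6})\mu d/T$, so that $\delta\to0$ and
$d\delta\to\infty$. Take $E^\circ$ as in Lemma~\ref{le:poisson}. Let
$E\subset\RR^d$ be the product of $\lfloor d/(n+1)\rfloor$ copies of
$E^\circ$ and of the sets $\{|x_i|\ge1\}$ for the remaining coordinates. By
Lemma~\ref{le:block}, $E$ is admissible. It contains $[2,\infty[^d$, so $E_T$
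spans $\RR^d$ as soon as $T>2d$. Since $A_T(N)$ is a cone,
Lemma~\ref{le:adm} gives
\[
P(d,T)\ge\gamma(\delta E)-\PP\bigl(\|g\|_1>(1+10^{-6})\mu d\bigr).
\]
There are $O(1/\delta)$ remaining coordinates, and they contribute to
$\gamma(\delta E)$ a factor bounded away from zero. By
Lemma~\ref{le:poisson},
\[
-\log\gamma(\delta E)\le(1+o(1))\,\mu\delta d\,\frac{\lambda-0.12}{\lambda-0.05}
=(1+o(1))(1+10^{-6})\,\frac{3999.88}{3999.95}\,\frac2\pi\,\frac{d^2}T .
\]
The product of the two numerical factors is less than $1-1.6\cdot10^{-5}$.
By the Chernoff bound, the probability subtracted above is exponentially
small in $d$. It is negligible because $d^2/T=o(d)$. This proves
\eqref{eq:beat}.

Proposition~\ref{pr:osc} gives $P(d,T)\ge e^{-2d}$ for $T\ge d$. In
\eqref{eq:Lam}, we use $2\delta\varphi(\delta)\le1/2$ and take
$\beta=1/(\tau-1)$. This yields $I(\tau)\ge\log(2/(\tau-1))-1$, which exceeds
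$2$ for $\tau\le1.09$.
\end{proof}

\section{Discussion}\label{sec:disc}

First, the examples can be modified so that $\ell_0$ is
Capra-subdifferentiable everywhere, hence Capra-convex. Given $N$ and
$T'>T\ge d$, let $N'=N+\eta\|\cdot\|_2$, with $\eta>0$ so small that
$N'\le(T'/T)N$. If $u$ satisfies \eqref{eq:char} for $(N,T)$, then
$u+\eta x/\|x\|_2$ satisfies it for $(N',T')$. Thus
$A_T(N)\subset A_{T'}(N')$, and $N'$ is orthant-monotonic if $N$ is.

Now let $N'(x)=1$, and let $u$ be an ordinary subgradient of $N'$ at $x$.
The unit ball of $N'$ is strictly convex, and its intersection with
$\{\ell_0<\ell_0(x)\}$ is compact. On this intersection, we therefore have
$\ps\cdot u\le1-c$ for some $c>0$, and $(d/c)u$ is a Capra-subgradient at
$x$. So \eqref{eq:sharp}, \eqref{eq:rate} and \eqref{eq:beat} remain true if
the suprema are restricted to norms that make $\ell_0$ Capra-convex.

Second, the order $d^2/T$ of the error in \eqref{eq:gap} is optimal. Let
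$d\ge2$, $a=T-d\ge d$ and $N=N_T$. For $x\ne0$, the number $\delta=N_T(x)$
solves $\sum_i(|x_i|/\delta-1)_+=a$, so that $\delta\le\|x\|_1/a$. By
\eqref{eq:l1}, we have $\ell_0^{\cp}(\sign x)\le a$. Hence
\[
\ell_{0,T}(x)\ge\frac{\|x\|_1}\delta-a=\sum_i\min\Bigl\{1,\frac{|x_i|}\delta\Bigr\}
\ge d-\#\bigl\{i\bigm||x_i|<\|x\|_1/a\bigr\}.
\]
As $\PP(|g_1|<\|g\|_1/a)\le\mu^2(d-1)/(a-1)\le\mu^2d/a$, the mean of
$\ell_0-\ell_{0,T}$ on the sphere is at most $\frac2\pi d^2/(T-d)$.

Third, the obstruction also concerns sparse vectors. Let $x$ belong to a
coordinate subspace of dimension $l$. The projection on this subspace of a
Capra-subgradient at $x$ is a Capra-subgradient for the restricted source
norm, and its dual norm for that restriction is no larger. So the upper bound
in \eqref{eq:two} holds on the sphere of each such subspace, with $l$ in
place of $d$, for $T\ge l$.

\section{Conclusion}

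On any fixed positive fraction of the sphere, Capra-subgradients of $\ell_0$
can have dual norm of order $d^2$, and no source norm achieves a smaller
order. No $\ell_p$ norm reaches this one. Among orthant-monotonic norms,
$N_T$ has the best exponent in the two regimes of
Theorem~\ref{th:main}(ii), but we have not shown that it is exactly optimal
in each dimension. For unrestricted norms and $d\ll T\ll d^2$, the best
constant in front of $d^2/T$ remains open: asymptotically, it lies between
$1/300$ and $(1-10^{-5})\,2/\pi$. We have not tried to optimize either bound.

\appendix
\section{Background on convexity and probability}\label{app}

\begin{description}
\item[(A1)] (Pr\'ekopa \cite{Pre}.) If $f$ is log-concave on
$\RR^m\times\RR^n$, then $x\mapsto\int f(x,y)\,dy$ is log-concave.

\item[(A2)] (Ball \cite{Ball}; see also \cite{AKM}.) If $f:\RR^d\to\RR$ is
even and convex, with $0<\int e^{-f}<\infty$ and Fenchel conjugate $f^*$,
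then $\int e^{-f}\int e^{-f^*}\le(2\pi)^d$.

\item[(A3)] (\cite[Theorems 24.5 and 25.5]{Roc}, \cite[\S3.4]{Sch}.) A convex
function $F:\RR^d\to\RR$ is differentiable almost everywhere. If finite
convex functions $F_k$ converge pointwise to $F$, then
$\nabla F_k(x)\to\nabla F(x)$ wherever these gradients exist. One can choose
the $F_k$ smooth. If $F$ is a norm, one can instead choose norms that are
smooth outside the origin.

\item[(A4)] (Cram\'er; see \cite[\S2.2]{DZ}.) If $\xi_1,\xi_2,\dots$ are
independent, identically distributed and nonnegative, and if
$\PP(\xi_1<\tau)>0$, then
\[
\lim_{d\to\infty}\tfrac1d\log\PP(\xi_1+\dots+\xi_d\le\tau d)
=\inf_{\beta>0}\bigl(\beta\tau+\log\EE e^{-\beta\xi_1}\bigr).
\]

\item[(A5)] (Sion \cite{Sion}.) If $J$ is a compact interval, and if
$f:J\times\RR\to\RR$ is continuous, convex in its first variable and concave
in its second, then $\min_J\sup_\RR f=\sup_\RR\min_Jf$.
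\end{description}

\end{document}
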